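Claude

*Autonomous unpublished manuscript*

# Normal Forms for Quasinormal and Pseudonormal Constraints over a Regular Set

**Abstract**

We study finitely many smooth equality and inequality constraints, together with an abstract set constraint that is regular at a given feasible point. Ozdaglar and Bertsekas showed that quasinormality then implies quasiregularity, and later work derived a local error bound. We prove a stronger conclusion that is equivalent to quasinormality. It has two parts: the cone of first order feasible variations meets the relative interior of the tangent cone of the abstract set, and in a suitable Lipschitz chart each constraint is implied, on the abstract set, by its linearization. Pseudonormality is characterized in the same way, with each constraint function majorized by its linearization. Both results have directional versions when there is a nonzero first order feasible tangent direction. As a consequence, the feasible set locally contains the solution set of a metrically regular system with the same tangent cone. For pseudonormal constraints without an abstract set, the chart can be made $C^1$, and $C^{1,1}$ if the data are $C^{1,1}$. Examples show that $C^2$ cannot be attained in that case, and that $C^1$ cannot be attained in the other cases.

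## 1. INTRODUCTION

We are concerned with the local structure of the constraint set

$$C=X\cap\{x\mid g_1(x)\le 0,\dots,g_r(x)\le 0\}, \tag{1.1}$$

where $X\subset\Re^n$ is closed and $g=(g_1,\dots,g_r)$ is continuously differentiable. An equality constraint is written as two inequalities, which affects none of the conditions below. We place the feasible point of interest at the origin and discard inactive constraints, so that $0\in X$ and $g(0)=0$.

The *tangent cone* $T_S(x)$ of a set $S$ at $x\in S$ consists of the limits of vectors $(x^k-x)/t_k$ with $x^k\in S$ and $t_k\downarrow0$. The polar of a cone $K$ is $K^*=\{z\mid z'y\le0\ \ \forall\, y\in K\}$. The *normal cone* $N_X(0)$ consists of the limits of vectors $z^k\in T_X(x^k)^*$ with $x^k\in X$ and $x^k\to0$. The set $X$ is *regular* at $0$ if $N_X(0)=T_X(0)^*$. Let $a_j=\nabla g_j(0)$, let $A$ be the matrix with rows $a_j'$, and put

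$$T=T_X(0),\qquad V=\{y\mid Ay\le0\},\qquad M=\{\mu\ge0\mid -A'\mu\in N_X(0)\}.$$

We always have $T_C(0)\subset T\cap V$, and the origin is *quasiregular* if equality holds.

We treat the usual constraint qualifications and their directional versions together. Let $Q$ be either $\Re^n$ or $V$. **When $Q=V$, we assume throughout that $T\cap V\ne\{0\}$.** (Otherwise the origin is isolated in $C$ and is trivially quasiregular.) Call a sequence $\{x^k\}\subset X$ *admissible* if $x^k\to0$ and $\operatorname{dist}(x^k,Q)=o(\|x^k\|)$. The origin is:

(i) *quasinormal along $Q$* if there are no nonzero $\mu\in M$ and admissible $\{x^k\}$ such that $g_j(x^k)>0$ for all $k$ and all $j$ with $\mu_j>0$;

(ii) *pseudonormal along $Q$* if there are no $\mu\in M$ and admissible $\{x^k\}$ such that $\mu'g(x^k)>0$ for all $k$.

Clearly (ii) implies (i). For $Q=\Re^n$, these are the conditions of Bertsekas and Ozdaglar [BeO02]. For $Q=V$ they are weaker, and if also $X=\Re^n$, they are the directional conditions of [BYZ19] and [BCH22].

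Hestenes [Hes75] introduced quasinormality for $X=\Re^n$ and showed that it implies quasiregularity. Ozdaglar and Bertsekas [OzB04, Prop. 2] extended this to sets $X$ that are regular at the point. Later work strengthened the conclusion to a local error bound. This was done by Minchenko and Tarakanov [MiT11] for $X=\Re^n$ and Lipschitz gradients, by Ye and Zhang [YeZ13] for regular $X$, and by Guo, Ye, and Zhang [GYZ13] for constraints $F(x)\in\Lambda$ with $\Lambda$ closed. Bai, Ye, and Zhang [BYZ19] and Benko, Červinka, and Hoheisel [BCH22] then showed that directional quasinormality suffices. In these results the implication goes one way only. Under the more restrictive constant rank condition, a structural result is available: the constraints can be rewritten so as to satisfy the Mangasarian–Fromovitz condition (Lu [Lu11]).

In this paper we determine the structure of all quasinormal and pseudonormal systems (1.1) with $X$ regular at the origin. For $X=Q=\Re^n$, the main result reads as follows. The origin is quasinormal if and only if there is a local bi-Lipschitz change of variables $\Psi$, with $\Psi(0)=0$ and strict derivative $I$ at $0$, such that near the origin

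$$a_j'\Psi(x)\le0\quad\Longrightarrow\quad g_j(x)\le0,\qquad j=1,\dots,r.$$

It is pseudonormal if and only if one can achieve $g_j(x)\le a_j'\Psi(x)$ for all $j$. Concave constraints, which are known to be pseudonormal [BeO02], satisfy this inequality with $\Psi$ the identity. Thus, up to a change of variables, the inequality that makes concave constraints pseudonormal accounts for every pseudonormal system.

Section 2 proves these characterizations for regular $X$ and both choices of $Q$. Section 3 deduces that $C$ locally contains the solution set of a metrically regular system with tangent cone $T\cap V$. It also recovers quasiregularity and the error bound, and shows that the error bound does not imply our conclusions. Section 4 examines how smooth $\Psi$ can be. We do not treat general constraints $F(x)\in\Lambda$, or quasinormality with the cone $N_X(0)$ when $X$ is not regular.

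In our notation, a prime denotes transposition, $\|\cdot\|$ is the Euclidean norm, and $\operatorname{ri}$ is the relative interior. Inequalities and absolute values of vectors are componentwise. For an index set $J$, we write $A_J$, $g_J$, $\mu_J$ for the corresponding rows or components.

## 2. QUASINORMALITY, PSEUDONORMALITY, AND NORMAL FORMS

From now on, $X$ is regular at $0$. A closed set is regular at $0$ if and only if each of its tangents $d$ at $0$ is a Clarke tangent, meaning that the distance from $x^k+t_kd$ to the set is $o(t_k)$ whenever $x^k\to0$ in the set and $t_k\downarrow0$. In that case the tangent cone is convex ([RoW98], Theorem 6.26 and Corollary 6.29). By compactness of the unit sphere of $T$, we thus have

$$\operatorname{dist}(x+d,X)=o(\|d\|)\qquad\text{as }(x,d)\to(0,0),\ x\in X,\ d\in T. \tag{2.1}$$

Let $L=T-T$ be the subspace spanned by $T$, let $P$ be the orthogonal projection on $L$, and define

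$$X_\delta=\{x\in X\mid \|x\|\le\delta,\ \operatorname{dist}(x,Q)\le\delta\|x\|\}.$$

A multiplier has only finitely many possible supports. Hence quasinormality along $Q$ is equivalent to the existence of $\delta>0$ such that

$$\text{no }x\in X_\delta\text{ has }g_J(x)>0\text{ with }J\text{ the support of a nonzero }\mu\in M. \tag{2.2}$$

We begin with a restriction that quasinormality places on the first order data.

**Lemma 1:**

(a) We have $V\cap\operatorname{ri}(T)\ne\emptyset$ if and only if $M=\{\mu\ge0\mid A'\mu\perp L\}$.

(b) These conditions hold if the origin is quasinormal along $Q$.

**Proof:** (a) By regularity, $M$ consists of the $\mu\ge0$ with $\mu'Ad\ge0$ for all $d\in T$. In particular, it contains every $\mu\ge 0$ with $A'\mu\perp L$. If $e\in V\cap\operatorname{ri}(T)$ and $\mu\in M$, the linear function $d\mapsto\mu'Ad$ is nonnegative on $T$ and nonpositive at $e$, so it vanishes on $T$.

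Conversely, suppose that $V\cap\operatorname{ri}(T)=\emptyset$. Since $V$ is polyhedral, some hyperplane separates $V$ and $T$ and does not contain $T$ ([Roc70], Theorem 20.2). This gives $z\in V^*$ such that $z'd\ge0$ on $T$, with strict inequality somewhere. By Farkas' Lemma, $z=A'\mu$ with $\mu\ge0$. Then $\mu\in M$, and $A'\mu$ is not orthogonal to $L$.

(b) Let $\delta$ satisfy (2.2). Suppose that $A'\mu$ is not orthogonal to $L$ for some $\mu\in M$, and choose such a $\mu$ with minimal support $J$.

We claim that no $u\in T$ satisfies $A_Ju>0$. Suppose that one does. If $Q=V$, take a nonzero $d\in T\cap V$. From $\mu'Ad\ge0$ and $Ad\le0$ we get $A_Jd=0$, so we may replace $u$ by $d+\epsilon u$ with $\epsilon>0$ small. Thus, for either $Q$, we may assume that $\operatorname{dist}(u,Q)<\delta\|u\|$. Choose $x^k\in X$ and $t_k\downarrow0$ with $x^k/t_k\to u$. For large $k$, we have $x^k\in X_\delta$ and $g_J(x^k)>0$, contrary to (2.2).

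The convex cone $A_JT$ therefore misses the open positive orthant. By separation, there is a nonzero $\nu\ge0$, supported in $J$, with $\nu'Ad\le0$ for all $d\in T$. Let $t$ be the largest scalar with $\mu-t\nu\ge0$. Then $(\mu-t\nu)'Ad\ge\mu'Ad$ on $T$. So $\mu-t\nu$ has the properties required of $\mu$ and a smaller support, a contradiction. **Q.E.D.**

We call a nonnegative function $\theta$ on an interval $[0,t_1)$ a *modulus* if it is continuously differentiable on $(0,t_1)$, $\theta(0)=0$, and both $\theta(t)$ and $t\dot\theta(t)$ tend to $0$ as $t\downarrow0$. Here the dot denotes the derivative. The next fact is elementary.

**Lemma 2:** Every nonnegative function $\epsilon(t)$ that tends to $0$ as $t\downarrow0$ is bounded above, for small $t>0$, by a modulus. Let $\theta$ be a modulus, and let $\phi$ be either the norm or a $C^1$ function with $\phi(0)=0$. Then $\theta(\|x\|)\phi(x)$ is $C^1$ near $0$, with zero gradient at $0$.

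**Proof:** Put

$$\theta_0(t)=\sup_{0<s\le t}\epsilon(s),\qquad \theta_1(t)=\frac1t\int_t^{2t}\theta_0(s)\,ds,\qquad \theta(t)=\frac1t\int_t^{2t}\theta_1(s)\,ds.$$

These functions are nondecreasing and tend to $0$, and $\epsilon\le\theta_0\le\theta_1\le\theta$. The function $\theta_1$ is continuous, so $\theta$ is $C^1$, and $t\dot\theta(t)=2\theta_1(2t)-\theta_1(t)-\theta(t)\to0$. For the second assertion, the product is $o(\|x\|)$, and its gradient at $x\ne0$ is $O\big(\theta(\|x\|)+\|x\|\,|\dot\theta(\|x\|)|\big)$. **Q.E.D.**

Pseudonormality bounds $\mu'g$ by zero, whereas quasinormality refers only to signs. The following lemma turns the sign condition into an estimate.

**Lemma 3:** If the origin is quasinormal along $Q$, there are $\delta>0$ and a modulus $\theta$ such that

$$\mu'g(x)\le\theta(\|x\|)\,\mu'|g(x)|,\qquad\forall\,\mu\in M,\ x\in X_\delta. \tag{2.3}$$

**Proof:** By Lemma 1, $M$ is a pointed polyhedral cone. Since (2.3) is linear in $\mu$, it suffices to treat each of the finitely many extreme rays of $M$. Let $\mu$ span one of them, with $\sum_j\mu_j=1$ and support $J$, and let $H=\{w\in\Re^J\mid\mu_J'w=0\}$.

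We first show that

$$A_JT=H. \tag{2.4}$$

If $\nu$ is supported in $J$ and $A'\nu\perp L$, then $\mu\pm t\nu\in M$ for small $t$, so $\nu$ is a multiple of $\mu$. Hence $A_JL=H$. Let $e\in V\cap\operatorname{ri}(T)$. Since $Ae\le0$ and $\mu'Ae=0$, we have $A_Je=0$. For each $u\in L$, the vector $u+te$ lies in $T$ for large $t$ and has the same image under $A_J$ as $u$. This proves (2.4).

Let $\delta$ satisfy (2.2). By Lemma 2, it is enough to exclude the existence of $\beta>0$ and $x^k\in X_{\delta/2}$ with $x^k\to0$ and

$$s_k:=\mu'g(x^k)>\beta\,\mu'|g(x^k)|,\qquad\forall\,k.$$

Suppose that they exist. Then $s_k>0$, and the vectors $g_J(x^k)/s_k$ are bounded. Along a subsequence they converge to some $w$ with $\mu_J'w=1$. Let $\mathbf 1$ be the vector of ones. Since $\mathbf 1-w\in H$, Eq. (2.4) provides $d\in T$ with $A_Jd=\mathbf 1-w$. By (2.1), there are points $\bar x^k=x^k+s_kd+o(s_k)$ in $X$, and continuous differentiability gives

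$$\frac{g_J(\bar x^k)}{s_k}\to w+A_Jd=\mathbf 1.$$

Moreover $s_k=o(\|x^k\|)$, because $A'\mu\perp L$ and $\operatorname{dist}(x^k,L)=o(\|x^k\|)$. Hence, for large $k$, we have $\bar x^k\in X_\delta$ and $g_J(\bar x^k)>0$, contrary to (2.2). **Q.E.D.**

We will have to solve linear inequalities whose right-hand sides are functions. Let $\mathcal F$ be a vector space of real functions defined near $0$, and let $Y\subset\Re^n$. We say that $\mathcal F$ *interpolates on $Y$* if the following holds. Whenever two finite, possibly empty, families $\{\ell_i\}$ and $\{u_k\}$ in $\mathcal F$ satisfy $\ell_i\le u_k$ on $Y$ near $0$ for all $i,k$, there is $\sigma\in\mathcal F$ with $\ell_i\le\sigma\le u_k$ on $Y$ near $0$ for all $i,k$.

**Lemma 4:** Let $\mathcal F$ interpolate on $Y$, and let $c=(c_1,\dots,c_r)$ have components in $\mathcal F$. Suppose that for all $x\in Y$ near $0$, we have $\mu'c(x)\le0$ for every $\mu\ge0$ with $A'\mu\perp L$. Then there is a map $\eta$, with values in $L$ and components in $\mathcal F$, such that $A\eta\ge c$ on $Y$ near $0$.

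**Proof:** By Farkas' Lemma, the system $A\eta\ge c(x)$, $\eta\in L$, is solvable for each $x\in Y$ near $0$. In a basis of $L$, it has constant coefficients and unknowns $\eta_1,\dots,\eta_m$. We use Fourier–Motzkin elimination to show that every such pointwise solvable system has a solution in $\mathcal F$.

For $m=0$ there is nothing to prove. For $m\ge1$, write the inequalities that involve $\eta_m$ as $\ell_i\le\eta_m$ or $\eta_m\le u_k$, where $\ell_i$ and $u_k$ are linear in $c(x),\eta_1,\dots,\eta_{m-1}$. The inequalities $\ell_i\le u_k$, together with those not involving $\eta_m$, form a pointwise solvable system of the same kind in $m-1$ unknowns. By induction, it has a solution in $\mathcal F$. Substituting this solution makes $\ell_i$ and $u_k$ members of $\mathcal F$, and interpolation yields $\eta_m$. **Q.E.D.**

By a *chart* we mean a Lipschitz map $\Psi$ from a neighborhood of $0\in\Re^n$ into $L$ such that $\Psi(0)=0$ and

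$$\Psi(x+d)-\Psi(x)=d+o(\|d\|)\qquad\text{as }(x,d)\to(0,0),\ d\in L. \tag{2.5}$$

Near $0$, the map $\Psi(x)-Px$ is a contraction on each translate of $L$. Hence $x\mapsto\Psi(x)+x-Px$ is a bi-Lipschitz homeomorphism between neighborhoods of $0$. If $L=\Re^n$, this homeomorphism is $\Psi$ itself. Since $x-Px=o(\|x\|)$ on $X$, we also have

$$\Psi(x)=x+o(\|x\|)\qquad\text{as }x\to0,\ x\in X. \tag{2.6}$$

Our main result is the following.

**Proposition 1:** Let $X$ be regular at $0$. Let $Q=\Re^n$, or let $Q=V$ and $T\cap V\ne\{0\}$.

(a) The origin is quasinormal along $Q$ if and only if $V\cap\operatorname{ri}(T)\ne\emptyset$ and there are a chart $\Psi$ and $\delta>0$ such that

$$a_j'\Psi(x)\le0\ \Longrightarrow\ g_j(x)\le0,\qquad\forall\,x\in X_\delta,\ j=1,\dots,r. \tag{2.7}$$

In this case they can be chosen so that, for some modulus $\theta<1$,

$$g(x)-\theta(\|x\|)\,|g(x)|\le A\Psi(x),\qquad\forall\,x\in X_\delta. \tag{2.8}$$

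(b) The origin is pseudonormal along $Q$ if and only if $V\cap\operatorname{ri}(T)\ne\emptyset$ and there are a chart $\Psi$ and $\delta>0$ such that

$$g(x)\le A\Psi(x),\qquad\forall\,x\in X_\delta. \tag{2.9}$$

**Proof:** We first prove sufficiency. By Lemma 1(a), $\mu'A\Psi(x)=0$ for all $\mu\in M$, since $\Psi(x)\in L$. Suppose that (2.7) holds, and that $g_J(x)>0$ for some $x\in X_\delta$, where $J$ is the support of a nonzero $\mu\in M$. Then $A_J\Psi(x)>0$, so $\mu'A\Psi(x)>0$, a contradiction. Thus (2.2) holds. Similarly, (2.9) gives $\mu'g\le0$ on $X_\delta$ for all $\mu\in M$, which implies pseudonormality along $Q$.

We turn to necessity. In both parts, Lemma 1 shows that $V\cap\operatorname{ri}(T)\ne\emptyset$ and that $M=\{\mu\ge0\mid A'\mu\perp L\}$. In part (a), take $\delta$ and $\theta$ from Lemma 3, restricting the domain of $\theta$ so that $\theta<1$. In part (b), pseudonormality applied to the finitely many extreme rays of $M$ shows that (2.3) holds with $\theta=0$ and some $\delta>0$. Define

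$$c(x)=g(x)-\theta(\|x\|)\,|g(x)|-APx.$$

Then $\mu'c(x)\le0$ for all $\mu\in M$ and $x\in X_\delta$.

Let $\mathcal F_0$ be the space of Lipschitz functions $\phi$ near $0$ such that $\phi(0)=0$ and

$$\phi(x+d)-\phi(x)=o(\|d\|)\qquad\text{as }(x,d)\to(0,0),\ d\in L.$$

This space is closed under finite maxima and minima. It therefore interpolates on every set: take $\sigma=\max_i\ell_i$ if there are lower bounds, $\sigma=\min_ku_k$ if there are only upper bounds, and $\sigma=0$ if there are none.

The function $g_j(x)-a_j'Px$ belongs to $\mathcal F_0$, because it is $C^1$ and its gradient at $0$ is orthogonal to $L$. By Lemma 2, $\theta(\|x\|)g_j(x)$ belongs to $\mathcal F_0$, and hence so does its absolute value. Thus $c_j\in\mathcal F_0$ for all $j$.

Lemma 4 now gives a map $\eta$, with values in $L$ and components in $\mathcal F_0$, such that $A\eta\ge c$ on $X_\delta$ after $\delta$ is decreased. The map

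$$\Psi(x)=Px+\eta(x)$$

is a chart and satisfies (2.8). In part (b), this is (2.9). In part (a), $g_j(x)>0$ implies $a_j'\Psi(x)\ge\big(1-\theta(\|x\|)\big)g_j(x)>0$, which is (2.7). **Q.E.D.**

For an equality constraint $h(x)=0$, applying (2.8) to $h$ and $-h$ gives

$$\big|\nabla h(0)'\Psi(x)-h(x)\big|\le\theta(\|x\|)\,|h(x)|,\qquad\forall\,x\in X_\delta.$$

So a single chart straightens all the equality constraints exactly, even when their gradients are dependent. For inequalities, the implication (2.7) cannot in general be reversed. For instance, the constraints $-x_1^2\le x_2\le x_1^2$ in $\Re^2$ are pseudonormal, and $C$ has interior points arbitrarily close to $0$, while $V$ is a line.

## 3. NORMAL FORMS AND QUASIREGULARITY

Quasinormal constraints may violate the Mangasarian–Fromovitz condition, and their solutions may disappear under small perturbations of the right-hand side. We now show that they can always be tightened to a system that is stable under perturbations in $L$, without losing any tangent direction. Given a chart $\Psi$, put $V_L=V\cap L$. For $u\in L$, and with $x$ restricted to a fixed small closed ball around $0$, define

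$$E(u)=\{x\in X\mid\Psi(x)-u\in V_L\},\qquad E=E(0).$$

**Proposition 2:** Under the assumptions of Proposition 1, let the origin be quasinormal along $Q$, and let $\Psi$ be a chart satisfying (2.8). Then there is $\kappa>0$ for which the following hold.

(a) Near the origin, $E\subset C$.

(b) For all $x\in X$ and $u\in L$ near $0$,

$$\operatorname{dist}\big(x,E(u)\big)\le\kappa\operatorname{dist}\big(\Psi(x)-u,V_L\big).$$

(c) The set $E$ is regular at $0$, and $T_E(0)=T_C(0)=T\cap V$. In particular, the origin is quasiregular.

(d) For all $x\in X$ near $0$,

$$\operatorname{dist}(x,C)\le\kappa\max\{0,g_1(x),\dots,g_r(x)\}.$$

**Proof:** (a) By (2.6), $\operatorname{dist}(x,V)=o(\|x\|)$ on $E$. So the points of $E$ near $0$ lie in $X_\delta$, and (2.7) applies.

For (b) and (d) we use the classical Lyusternik–Graves iteration (cf. Robinson [Rob76]). Let $\Delta\ge0$ be continuous, and suppose that for each $x\in X$ with $\|x\|\le\rho$ there is $x^+\in X$ with

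$$\Delta(x^+)\le\tfrac12\Delta(x),\qquad\|x^+-x\|\le\gamma\Delta(x). \tag{3.1}$$

If $\|x\|+2\gamma\Delta(x)\le\rho$, the step can be repeated indefinitely. The iterates converge to a zero of $\Delta$ in $X$ within distance $2\gamma\Delta(x)$ of $x$. It therefore suffices to verify (3.1).

Fix $e\in V\cap\operatorname{ri}(T)$, scaled so that

$$v+\|v\|e\in T,\qquad\forall\,v\in L. \tag{3.2}$$

For $x\in X$ and $d\in T$, let $x^+$ be a point of $X$ nearest to $x+d$. By (2.1), (2.5), and the Lipschitz continuity of $\Psi$, as $(x,d)\to(0,0)$ we have

$$x^+=x+d+o(\|d\|),\qquad\Psi(x^+)=\Psi(x)+d+o(\|d\|). \tag{3.3}$$

(b) Let $\Delta(x)=\operatorname{dist}(\Psi(x)-u,V_L)$. Choose $v\in L$ with $\|v\|=\Delta(x)$ and $\Psi(x)-u+v\in V_L$, and put $d=v+\|v\|e$. Then $d\in T$ and $\|d\|\le(1+\|e\|)\Delta(x)$. Since $e\in V_L$, we also have $\Psi(x)-u+d\in V_L$. So (3.3) gives (3.1) with $\gamma=2(1+\|e\|)$, uniformly for $x$ and $u$ near $0$.

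(c) Let $d\in T\cap V$, let $x^k\to0$ in $E$, and let $t_k\downarrow0$. Apply (3.3) to $x^k$ and $t_kd$. Since $\Psi(x^k)+t_kd\in V_L$, part (b) gives $\operatorname{dist}(x^k+t_kd,E)=o(t_k)$. Thus every vector of $T\cap V$ is a Clarke tangent of $E$. By part (a), $T_E(0)\subset T_C(0)\subset T\cap V$, and the assertions follow.

(d) Let $\Delta(x)=\max\{0,g_1(x),\dots,g_r(x)\}$, and first let $x\in X_\delta$. By (2.8), the linear system

$$g(x)+Ad\le\theta(\|x\|)\,|g(x)|,\qquad d\in L, \tag{3.4}$$

has the solution $d=-\Psi(x)$. The vector $d=0$ violates each of its inequalities by at most $\Delta(x)$. By Hoffman's theorem [Hof52], the distance to the solution set of a consistent system of linear inequalities is at most a constant times the violation, with a constant depending only on the matrix. So (3.4) has a solution $v$ with $\|v\|=O(\Delta(x))$.

The vector $d=v+\|v\|e$ lies in $T$ and also solves (3.4). There is $\gamma_1\ge1$, independent of $x$, such that $\|d\|$ and all $|a_j'd|$ are at most $\gamma_1\Delta(x)$. If $g_j(x)<-\gamma_1\Delta(x)$, then $g_j(x)+a_j'd<0$. Otherwise $|g_j(x)|\le\gamma_1\Delta(x)$, and (3.4) applies. In both cases

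$$g_j(x)+a_j'd\le\gamma_1\theta(\|x\|)\Delta(x).$$

By (3.3) and the continuous differentiability of $g$, Eq. (3.1) holds for $x\in X_\delta$ near $0$.

If $x\in X\setminus X_\delta$ is near $0$, then $Q=V$ and $\operatorname{dist}(x,V)>\delta\|x\|$. For such $x$, compactness of the unit sphere gives $\Delta(x)\ge\beta\|x\|$ with a fixed $\beta>0$. So (3.1) holds with $x^+=0$. **Q.E.D.**

With $Q=\Re^n$, part (c) contains the theorem of [OzB04], and part (d) is the known error bound. In that case the same chart works for every subsystem of the constraints, since (2.7) and (2.8) hold one constraint at a time. The next example shows that the error bound implies neither the normal form nor part (b).

**Example 1:**

Let $X=\Re^2$, with constraints $x_2\le0$, $-x_2\le0$, and $x_2^2\le0$. The error bound of Proposition 2(d) holds with $\kappa=1$. The third constraint has zero gradient, so (2.7) would force $x_2=0$ throughout $X_\delta$. This is false for both choices of $Q$.

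Next let $X=\{x\in\Re^2\mid x\ge0\}$, with the single constraint $x_1\le0$. The error bound again holds. By (2.6), every chart satisfies $\Psi_1(x)\ge-o(\|x\|)$ on $X$, so the estimate of Proposition 2(b) fails for $x=0$ and $u=(-t,0)$ as $t\downarrow0$. Here the identity chart satisfies (2.9), but $V\cap\operatorname{ri}(T)=\emptyset$. Thus the relative interior condition cannot be omitted from Proposition 1.

## 4. SMOOTHNESS OF THE CHART

The chart of Proposition 1 was built from maxima and minima. For pseudonormal constraints with $X=\Re^n$, these can be replaced by smooth operations. Let $\mathcal F_1$ be the space of $C^1$ functions near $0$ whose value and gradient vanish at $0$. Let $\mathcal F_{1,1}$ be the subspace of those whose gradient is Lipschitz near $0$.

Interpolation is a form of the Riesz decomposition property, which Nagel and Rudin [NaR74] studied for spaces of smooth functions. The next lemma rests on the classical decomposition formula, and we claim no novelty for it.

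**Lemma 5:** The spaces $\mathcal F_1$ and $\mathcal F_{1,1}$ interpolate on $\Re^n$.

**Proof:** The absolute values of finitely many given functions are bounded near $0$ by a single member $\rho$ of the space. For $\mathcal F_1$, take $\rho(x)=\|x\|\theta(\|x\|)$ as in Lemma 2. For $\mathcal F_{1,1}$, take a multiple of $\|x\|^2$. Adding $-\rho$ and $\rho$ to the two families, we may assume that both are nonempty.

It suffices to treat two lower and two upper bounds. Indeed, with two lower bounds, any two upper bounds can be replaced by an interpolant, which handles any number of upper bounds. The lower bounds can then be merged in the same way.

Let $\ell_1,\ell_2\le u_1,u_2$, and put

$$p=u_1-\ell_1,\qquad q=u_2-\ell_1,\qquad w=u_1+u_2-\ell_1-\ell_2.$$

Then $0\le p\le w$ and $0\le q\le w$. Define $\phi=pq/w$ where $w>0$, and $\phi=0$ where $w=0$. Let $\sigma=\ell_1+\phi$. Where $w=0$, the four bounds and $\sigma$ coincide. Elsewhere,

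$$\sigma-\ell_1=\frac{pq}{w},\quad \sigma-\ell_2=\frac{(w-p)(w-q)}{w},\quad u_1-\sigma=\frac{p(w-q)}{w},\quad u_2-\sigma=\frac{q(w-p)}{w},$$

so $\sigma$ lies between the bounds. Where $w>0$, we have

$$\nabla\phi=\frac qw\nabla p+\frac pw\nabla q-\frac{pq}{w^2}\nabla w, \tag{4.1}$$

and the three fractions lie in $[0,1]$. At a zero of $w$, the functions $p,q,w$ attain their minimum, so their gradients vanish. Since $0\le\phi\le p$, the gradient of $\phi$ exists and vanishes there too. By (4.1), $\nabla\phi$ is continuous, so $\sigma\in\mathcal F_1$.

Suppose now that $\nabla p,\nabla q,\nabla w$ have Lipschitz constant $\Lambda>0$ near $0$. Evaluating $p\ge0$ at $x-\nabla p(x)/\Lambda$ gives $\|\nabla p(x)\|^2\le2\Lambda p(x)$ on a smaller ball, and similarly for $q$ and $w$. So the three gradients in (4.1) are $O(\sqrt w)$, and the three fractions have gradients of order $O(1/\sqrt w)$. Hence $\nabla\phi$ is locally Lipschitz on $\{w>0\}$, with a uniform constant. Since it is continuous and vanishes on $\{w=0\}$, it is Lipschitz on the ball. **Q.E.D.**

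**Proposition 3:** Let $X=\Re^n$, and let $Q$ be as in Proposition 1. The origin is pseudonormal along $Q$ if and only if (2.9) holds for some $\delta>0$ and some $C^1$ map $\Psi$ with $\Psi(0)=0$ and $\nabla\Psi(0)=I$. If the gradients $\nabla g_j$ are Lipschitz near $0$, then $\nabla\Psi$ can be taken Lipschitz near $0$.

**Proof:** Sufficiency follows from Proposition 1(b). For necessity, the same proposition gives $\delta>0$ such that $\mu'g\le0$ on $X_\delta$ for all $\mu\in M$. Let $\chi\ge0$ be a smooth function on the unit sphere that equals $1$ where the distance to $Q$ is at most $\delta/2$, and equals $0$ where it is at least $\delta$. Put $c(0)=0$ and

$$c(x)=\chi\big(x/\|x\|\big)\big(g(x)-Ax\big),\qquad x\ne0.$$

The derivatives of order $i$ of $\chi(x/\|x\|)$ are $O(\|x\|^{-i})$. Hence $c_j\in\mathcal F_1$, and $c_j\in\mathcal F_{1,1}$ if $\nabla g_j$ is Lipschitz near $0$. Also, $\mu'c\le0$ on a fixed neighborhood of $0$ for all $\mu\in M$. Lemmas 4 and 5 give $\eta$, with components in the same space, such that $A\eta\ge c$ near $0$. The map $\Psi(x)=x+\eta(x)$ satisfies (2.9) for a smaller $\delta$. **Q.E.D.**

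We close with three examples, all with polynomial constraints and $Q=\Re^n$. They show that Proposition 3 does not extend to quasinormal constraints, to polyhedral $X$, or to $C^2$ charts. The first uses Whitney's family of four planes with varying cross-ratio [Whi65].

**Example 2:**

Let $X=\Re^3$, with equality constraints given by

$$h_1=x_1,\qquad h_2=x_2,\qquad h_3=x_1+x_2,\qquad h_4=x_1+(2+x_3)x_2.$$

For each fixed $x_3\in(-1,1)$, the four lines $h_i=0$ are distinct and have the same cyclic order as for $x_3=0$. So every sign pattern of $(h_i(x))$ near $0$ is the sign pattern of $(\nabla h_i(0)'y)$ for some $y$. Consequently, a nonzero $\lambda$ with $\sum_i\lambda_i\nabla h_i(0)=0$ cannot satisfy $\lambda_ih_i(x)>0$ for all $i$ with $\lambda_i\ne0$. The origin is therefore quasinormal.

Suppose that a $C^1$ chart satisfies (2.7). Then each surface $\nabla h_i(0)'\Psi=0$ lies locally in the surface $h_i=0$. For small $s\ne0$, the point $\Psi^{-1}(0,0,s)$ lies on all four surfaces, so it has the form $(0,0,t)$ with $t\ne0$. At this point, the nonzero gradients of $\Psi_1$, $\Psi_2$, $\Psi_1+\Psi_2$, and $\Psi_1+2\Psi_2$ must be parallel to

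$$(1,0,0),\qquad(0,1,0),\qquad(1,1,0),\qquad(1,2+t,0),$$

respectively. The first three conditions make the last gradient parallel to $(1,2,0)$, a contradiction.

**Example 3:**

Write $x=(u_1,u_2,u_3,t,y)\in\Re^5$, let $X=\{x\mid |u_1|\le u_3,\ |u_2|\le u_3\}$, and consider the four constraints

$$0\le y,\qquad t^2(u_1+u_2)\le y,\qquad y\le t^2(u_3+u_1),\qquad y\le t^2(u_3+u_2).$$

Each $\mu\in M$ gives the same total weight to the lower bounds on $y$ as to the upper bounds. On $X$, each lower bound is at most each upper bound. Hence the origin is pseudonormal.

Suppose that a $C^1$ chart satisfies (2.7). The set $\Psi_5=0$ is locally the graph of a $C^1$ function $y=\sigma(u,t)$, and its points in $X$ are feasible. Fix a small $t\ne0$. Then $\sigma(0,t)=0$, and the linear function $\lambda(u)=t^{-2}\nabla_u\sigma(0,t)'u$ satisfies

$$\max\{0,u_1+u_2\}\le\lambda(u)\le u_3+\min\{u_1,u_2\}\qquad\text{whenever }|u_1|,|u_2|\le u_3.$$

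It vanishes at $(-1,-1,1)$, $(-1,1,1)$, and $(1,-1,1)$, so it is identically zero. This contradicts $\lambda(1,1,1)\ge2$.

**Example 4:**

Let $X=\Re^3$, with constraints

$$0\le x_3\le x_1^2,\qquad \tfrac12(x_1+x_2)^2-x_2^2\le x_3\le\tfrac12(x_1+x_2)^2.$$

Each lower bound on $x_3$ is at most each upper bound, so the origin is pseudonormal. By Proposition 3, there is a $C^{1,1}$ chart satisfying (2.9).

Suppose that a $C^2$ chart satisfies (2.7). The set $\Psi_3=0$ is locally the graph of a $C^2$ function $x_3=\sigma(x_1,x_2)$ that obeys all four bounds. Its second order Taylor polynomial at $0$ is a quadratic form $q$ that obeys the same bounds. Thus $q$ is positive semidefinite and vanishes at $(0,1)$ and $(1,-1)$, so $q=0$. This contradicts $q(1,0)\ge1/2$.
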